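# Learning Gaussian Process Kernels from a Single Dataset in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a Gaussian process is usually tuned by maximizing the marginal likelihood. This objective is non-convex even when the kernel is a weighted sum of $p$ known base kernels, and exhaustive search takes time exponential in $p$. We introduce *Annealed Reweighted Kernel learning* (ARK), which draws a short sequence of samples from log-concave distributions. From one dataset of size $n$, with arbitrary inputs and arbitrary base kernels, ARK finds in polynomial time a kernel whose posterior mean exceeds the Bayes risk by $O(\sigma^2p\sqrt{\log\kappa}/n)$. Here $\sigma^2$ is the noise variance and $\kappa$ bounds the signal-to-noise ratio. Up to the factor $\sqrt{\log\kappa}$, no estimator does better, whatever its running time. The learned kernel is also within $\tilde O(p)$ of the global optimum of the log marginal likelihood in expectation. We extend the guarantees to misspecified models, fresh test inputs and additive kernels with unknown lengthscales.

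## 1 Introduction

Gaussian process (GP) regression, linear mixed models and automatic relevance determination all start from a covariance that is known only up to some weights. A typical kernel is a weighted sum of $p$ base kernels, one for each group of features or source of variation. The weights determine both the predictions and their error bars. They usually have to be learned from the dataset on which the predictions are made.

Statistically, the weights are cheap: a likelihood search over a fine grid pays about $p\log n$ for not knowing them. However, the grid has size exponential in $p$. In practice one runs a local optimizer on the marginal likelihood, which can stop at a poor solution. Alternatively, one solves a convex multiple kernel learning (MKL) problem, which drops the log-determinant and so estimates something else. To our knowledge, the following question has remained open.

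> *Given one draw of a GP and $p$ arbitrary base kernels, can a polynomial-time algorithm predict within $\tilde O(p/n)$ of an oracle that knows the weights?*

We show that it can. Our algorithm follows the classical scheme of repeatedly reweighting a convex MKL objective, but it *samples* from each objective at a slowly decreasing temperature. Each round makes progress towards the true covariance, up to an error caused by reusing the data. That error is governed by how much the past samples reveal about the data. The amount revealed is in turn at most a small multiple of the past prediction errors, so the inequalities close.

**Contributions.**

- We give a polynomial-time algorithm with excess risk $O(\sigma^2p\sqrt{\log\kappa}/n)$ (Theorem 5.1). It needs no replicates, and no identifiability, incoherence or eigenvalue decay condition.
- The learned model is within $O(p\log^{3/2}\kappa)$ of the truth in Kullback–Leibler (KL) divergence and nearly maximizes the marginal likelihood. An oracle inequality covers misspecified data (Theorem 4.2).
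- The risk and KL bounds are both minimax optimal up to $\sqrt{\log\kappa}$. In KL divergence, even exact likelihood maximization can be much worse (Proposition 5.2).

## 2 Related Work

Maximizing the marginal likelihood is the standard way to tune a GP, and its local optima are well known (Tipping, 2001; Rasmussen & Williams, 2006). Gaussian models whose covariance is linear in the parameters go back to Anderson (1973). The closest algorithmic result is due to Zwiernik et al. (2017), who show that hill climbing from a least-squares start finds the global maximum with high probability. They need more independent replicates than the dimension of the observation, and their finite-sample bound for the starting point also grows with the squared condition number. Sturmfels et al. (2020) describe the problem as poorly understood outside the large-sample regime, and enumerate its critical points. We allow a single replicate and ask for near-optimality in place of the exact maximizer.

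For a single dataset, Chen et al. (2021) analyze stochastic gradient descent under i.i.d. inputs and prescribed eigenvalue decay. They recover the noise variance and, under exponential decay, a signal variance. Ignatiadis & Lolas (2020) tune group ridge penalties with asymptotic optimality, for random designs and a fixed number of groups. Convex MKL (Lanckriet et al., 2004; Bach et al., 2004) is efficient, but its fast rates require weak dependence among the base kernels and scale with their complexities (Koltchinskii & Yuan, 2010). Aravkin et al. (2013) document its statistical disadvantages relative to the non-convex marginal likelihood.

Several of our tools come from earlier work. The reweighting scheme is due to Wipf & Nagarajan (2007); see Tomioka & Suzuki (2010) for the kernel setting. Lemma B.1 is a gradient form of a bound used by Kalai & Vempala (2006), and Lemma B.3 uses the three-point argument for Bregman proximal methods (Chen & Teboulle, 1993). Leung & Barron (2006) apply Stein's identity to exponential weights. Russo & Zou (2016) control the bias of adaptive analyses by mutual information, and Hannun et al. (2021) measure leakage by Fisher information. Theorem 5.3 uses the Hellinger argument of Barron & Cover (1991) and Zhang (2006). Our contribution is to bound the leakage of the reweighting scheme by its own prediction error, which yields a global guarantee.

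## 3 Problem Statement

We observe
$$y_i=f(x_i)+\xi_i,\qquad f\sim \mathrm{GP}(0,k_{\eta^*}),\qquad k_\eta=\sum_{j=1}^p\eta_jk_j, \tag{1}$$
for $i\le n$, with independent noise $\xi_i\sim N(0,\sigma^2)$. The inputs are fixed and arbitrary. The unknown $\eta^*$ lies in a known set $\mathcal C\subset\mathbb R^p$ on which $k_\eta$ is positive semi-definite.

Let $K_j$ be the Gram matrix of $k_j$, and put $\Sigma_\eta=\sigma^2I+\sum_j\eta_jK_j$. Then $y\sim N(0,\Sigma_{\eta^*})$, and the negative log marginal likelihood is
$$\ell(\eta)=\tfrac12y^\top\Sigma_\eta^{-1}y+\tfrac12\log\det(2\pi\Sigma_\eta).$$
Under the kernel $k_\eta$, the vector $\mathbf f=(f(x_i))_{i\le n}$ has posterior mean and covariance
$$\mu_\eta=y-\sigma^2\Sigma_\eta^{-1}y,\qquad V_\eta=\sigma^2I-\sigma^4\Sigma_\eta^{-1}.$$
The oracle predicts $\mu_{\eta^*}=\mathbb E[\mathbf f\mid y]$. The *excess risk* of a possibly randomized estimator $\hat{\mathbf f}$ is therefore
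$$\mathcal E(\hat{\mathbf f})=\tfrac1n\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2-\tfrac1n\mathbb E\|\mu_{\eta^*}-\mathbf f\|^2=\tfrac1n\mathbb E\|\hat{\mathbf f}-\mu_{\eta^*}\|^2.$$

**Assumptions.** The algorithm and its main guarantee use only the following structure.

**Assumption 3.1 (Convex Covariance Model).** The set $\mathcal C\subset\mathbb R^p$ is compact and convex with non-empty interior. The map $\eta\mapsto\Sigma_\eta$ is affine. For a known $\kappa\ge2$, we have $0\prec\Sigma_\eta\preceq\kappa\Sigma_{\eta'}$ for all $\eta,\eta'\in\mathcal C$.

For example, suppose $k_j(x,x)\le1$ and $\mathcal C=\{\eta\ge0:\sum_j\eta_j\le B\sigma^2\}$ with $B\ge1$. Then $\kappa=1+nB$ works for all inputs. The base kernels may overlap or be linearly dependent. The assumption also covers an unknown noise variance in a bounded range, unknown output covariances of multi-output GPs, and independent tasks with different inputs. Our bounds depend on $\kappa$ only logarithmically, and we write
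$$h=1+\log\kappa .$$

To allow misspecification, let $y$ have any positive, continuously differentiable density $q$ with finite second moment. We measure its distance from the model by the relative Fisher information
$$\mathcal I(\eta)=\mathbb E\big\|\Sigma_\eta^{1/2}\big(\nabla\log q(y)+\Sigma_\eta^{-1}y\big)\big\|^2 .$$
Under model (1), $\mathcal I(\eta^*)=0$.

## 4 Annealed Reweighted Kernel Learning (ARK)

Define the surrogate objective
$$F(\eta;\eta')=y^\top\Sigma_\eta^{-1}y+\operatorname{tr}(\Sigma_{\eta'}^{-1}\Sigma_\eta).$$
It is convex in $\eta$, because $y^\top\Sigma^{-1}y=\sup_v(2v^\top y-v^\top\Sigma v)$. Concavity of the log-determinant gives
$$\ell(\eta)-\ell(\eta')\le\tfrac12\big(F(\eta;\eta')-F(\eta';\eta')\big). \tag{2}$$
In model (1), $F(\cdot\,;\eta')$ is, up to a constant, the MKL objective with penalty $\sum_jc_j\eta_j$, where $c_j=\operatorname{tr}(\Sigma_{\eta'}^{-1}K_j)$. Minimizing it over $\eta\ge0$ is a weighted group Lasso (Bach et al., 2004). ARK samples from it.

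> **Algorithm (ARK).** Fix any $\eta_0\in\mathcal C$, independently of $y$. Set
> $$T=1+\lceil7h\log(n\kappa)\rceil,\qquad\gamma=\frac1{6h},\qquad\beta_t=\frac{(1+\gamma)^{-(T-t)/2}}{12\sqrt h}.$$
> 1. For $t=1,\dots,T$, draw $\eta_t$ from the density on $\mathcal C$ proportional to $\exp(-\beta_tF(\eta;\eta_{t-1}))$.
> 2. Independently draw an index $t$ with probability $w_t=\beta_t^2/\sum_s\beta_s^2$, and return $\hat\eta=\eta_t$.

Every distribution in step 1 is log-concave, so the algorithm is efficient. We count arithmetic operations on real numbers.

**Proposition 4.1 (Running Time).** *Suppose $\mathcal C$ is given by a membership oracle, together with a ball inside $\mathcal C$ whose dilation by a factor $\alpha$ contains $\mathcal C$. For every $y$, ARK can be simulated to within total variation distance $\delta$ in time polynomial in $n$, $p$, $\log\kappa$, $\log\alpha$, $\log(1/\delta)$ and $\log(2+y^\top\Sigma_{\eta_0}^{-1}y)$.*

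We state our results for exact sampling. Appendix A.2 proves the proposition and shows that taking $\delta=1/(3n\kappa^2)$ affects only the constants.

**Properties of the Learned Kernel.** Our main result compares $\hat\eta$ with an arbitrary reference point in the model. Expectations are over both the data and the algorithm.

**Theorem 4.2 (Kernel Recovery).** *Let Assumption 3.1 hold. Fix any $\bar\eta\in\mathcal C$, and put $S=\Sigma_{\bar\eta}$ and*
$$\epsilon=200\,p\sqrt h+5\,\mathcal I(\bar\eta).$$
*Then the output of ARK satisfies*

*(a) $\mathbb E\|S^{1/2}(\Sigma_{\hat\eta}^{-1}-S^{-1})y\|^2\le\epsilon$,*

*(b) $\mathbb E\,\mathrm{KL}\big(N(0,S)\,\|\,N(0,\Sigma_{\hat\eta})\big)\le h\epsilon$,*

*(c) $\mathbb E[\ell(\hat\eta)-\ell(\bar\eta)]\le2h\epsilon$.*

*If $y\sim N(0,S)$, then also*

*(d) $\mathbb E\big[\ell(\hat\eta)-\min_{\mathcal C}\ell\big]\le400\,ph^{3/2}+p\log(2n\kappa)+1$.*

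The proof is in Appendix B.1. Parts (a)–(c) have no explicit dependence on $n$. For instance, given $m$ independent replicates from a model satisfying Assumption 3.1, we can stack them into one vector without changing $p$ or $\kappa$. Part (b) then bounds the KL divergence per replicate by $200ph^{3/2}/m$, for every $m\ge1$ and in every dimension.

**The Benefit of Sampling.** If the draws in step 1 are replaced by minimization, ARK becomes the reweighting scheme of Wipf & Nagarajan (2007). Every local minimizer of $\ell$ is a fixed point of that scheme, and of projected gradient descent. Such a point can be useless even when the model is correct and has only four parameters.

**Proposition 4.3 (Poor Local Optima).** *There are instances of model (1) with $p=4$, $\sigma=1$ and $\kappa=O(n^2)$ such that, with probability tending to one as $n\to\infty$, the function $\ell$ has a local minimizer $\eta^\circ$ on $\mathcal C$ with $\frac1n\|\mu_{\eta^\circ}-\mu_{\eta^*}\|^2\ge\frac14$.*

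The proof is in Appendix B.2. On the same instances, the next theorem gives ARK an excess risk of $O(\sqrt{\log n}/n)$.

## 5 Gaussian Process Regression with ARK

We now use $k_{\hat\eta}$ for inference on the data from which it was learned. The proofs for this section are in Appendix C.

**Theorem 5.1 (Posterior Mean and Covariance).** *Under model (1) and Assumption 3.1,*
$$\mathcal E(\mu_{\hat\eta})\le\frac{200\,\sigma^2p\sqrt h}{n},\qquad\mathbb E\|V_{\hat\eta}-V_{\eta^*}\|_F^2\le400\,\sigma^4p\sqrt h .$$

Thus the risk of ARK is the oracle's risk, with leading constant one, plus a nearly parametric term. The complexity of the base kernels does not appear. The next result shows that little can be gained by unlimited computation.

**Proposition 5.2 (Lower Bounds).** *There is an absolute constant $c>0$ such that, for all $1\le p\le n$ and $\kappa\ge2$, some model (1) satisfying Assumption 3.1 has the following property. All estimators $\hat{\mathbf f}$ and $\tilde\eta\in\mathcal C$ satisfy*
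$$\sup_{\eta^*}\mathcal E(\hat{\mathbf f})\ge\frac{c\,\sigma^2p}{n},\qquad\sup_{\eta^*}\mathbb E\,\mathrm{KL}\big(N(0,\Sigma_{\eta^*})\,\|\,N(0,\Sigma_{\tilde\eta})\big)\ge c\,p\log\kappa .$$
*For the global minimizer of $\ell$, the second supremum is at least $c\,p\sqrt\kappa$.*

When the inputs are random, the learned kernel also predicts well at new points. Let $H_i$ denote the first $i$ observations. Let $P_\eta(\cdot\mid x,H_i)$ be the GP predictive density of the label at $x$ under $k_\eta$. For an input distribution $\nu$, define
$$\Delta_i(\eta)=1-\iint\sqrt{P_\eta(v\mid x,H_{i-1})\,P_{\eta^*}(v\mid x,H_{i-1})}\;dv\,\nu(dx).$$
This is the squared Hellinger distance from the oracle's prediction at a fresh input.

**Theorem 5.3 (Prediction at Fresh Inputs).** *In model (1), let the inputs be i.i.d. from $\nu$ and independent of $f$ and the noise. Suppose Assumption 3.1 holds with the same $\mathcal C$ and $\kappa$ for all inputs. Then*
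$$\sum_{i=1}^n\mathbb E\,\Delta_i(\hat\eta)\le200\,ph^{3/2}+p\log(2n\kappa)+1 .$$

In particular, for $i$ drawn uniformly from the integers in $(n/2,n]$, the expected distance is $\tilde O(p/n)$.

**Case Study: Unknown Lengthscales.** Lengthscales enter a kernel non-linearly, but the oracle inequality lets us handle them. Consider
$$k^*(x,x')=\sum_{j=1}^da_j\exp\big(-\theta_j\|A_j(x-x')\|^2\big).$$
The linear maps $A_j$ are known, for example coordinate projections. The amplitudes $a_j\ge0$ and the parameters $\theta_j\in[\theta_0,2^m\theta_0]$ are unknown. We assume that $\sum_ja_j\le B\sigma^2$, and that $B\ge1$, $\theta_0>0$ and the integer $m\ge1$ are known.

**Corollary 5.4 (Learning Amplitudes and Lengthscales).** *If $f\sim\mathrm{GP}(0,k^*)$, then a polynomial-time estimator has excess risk*
$$O\big(\sigma^2\,d\,m\log^{3/2}(2nB)/n\big)$$
*over the oracle that knows all $2d$ hyperparameters.*

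## 6 Conclusion

The weights of arbitrary base kernels can be learned from one dataset in polynomial time, at nearly the minimax cost. It suffices to replace minimization by annealed sampling in a classical reweighting scheme.

We have not closed the $\sqrt{\log\kappa}$ gap between the upper and lower bounds. Our guarantees are in expectation over a random target function, and they do not cover inputs chosen in response to earlier labels. We have also made no attempt to optimize the constants or the running time.

## A Details of the Main Result

### A.1 Notation

Fix the reference point $\bar\eta$ and write $S=\Sigma_{\bar\eta}$ and $\mathcal I=\mathcal I(\bar\eta)$. We assume $\mathcal I<\infty$, since otherwise there is nothing to prove. Scalar functions act on symmetric matrices through their eigenvalues.

| Symbol | Definition |
|---|---|
| $z$ | $S^{-1/2}y$ |
| $R_\eta$, $D_\eta$ | $S^{1/2}\Sigma_\eta^{-1}S^{1/2}$ and $R_\eta-I$ |
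| $R_t$, $D_t$ | their values at the iterate $\eta_t$ |
| $\phi(r)$ | $r-1-\log r$ |
| $\psi(r)$ | $\min\{\lvert r-1\rvert,(r-1)^2\}$ |
| $e_t$ | $\mathbb E\lVert D_tz\rVert^2$ |
| $\Phi_t$, $\Psi_t$ | $\mathbb E\operatorname{tr}\phi(R_t)$ and $\mathbb E\operatorname{tr}\psi(R_t)$ |
| $J$ | $\mathcal I+4\sum_{t=1}^T\beta_t^2e_t$ |
| $\Omega$ | $\kappa(n+\lVert z\rVert^2)$ |
| $U$ | the uniform distribution on $\mathcal C$ |

The eigenvalues of $R_\eta$ lie in $[1/\kappa,\kappa]$. Hence all these quantities are finite, and $0\le\Phi_t\le n\kappa$. The matrix $R_\eta^{-1}=S^{-1/2}\Sigma_\eta S^{-1/2}$ is affine in $\eta$ and equals $I$ at $\bar\eta$. In this notation,
$$F(\eta;\eta')=z^\top R_\eta z+\operatorname{tr}(R_{\eta'}R_\eta^{-1})\in[0,\Omega]. \tag{A.1}$$

### A.2 Proof of Proposition 4.1

We use polynomial-time log-concave sampling in the following form.

**Fact A.1 (Lovász & Vempala, 2006; 2007).** *Let $\mathcal C$ be given as in Proposition 4.1, and let a convex function $G:\mathcal C\to[0,M]$ be given by an evaluation oracle. One can sample to within total variation distance $\delta$ from the density proportional to $e^{-G}$, using a number of oracle calls and arithmetic operations polynomial in $p$, $\log\alpha$, $\log(2+M)$ and $\log(1/\delta)$.*

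Each $\beta_tF(\cdot\,;\eta_{t-1})$ is convex, takes values in $[0,\kappa(n+y^\top\Sigma_{\eta_0}^{-1}y)]$, and can be evaluated in $O(n^3+pn^2)$ operations. Applying Fact A.1 with accuracy $\delta/T$ in each round proves the proposition. ∎

We now check the effect of approximate sampling. Given the data, each loss in Theorem 4.2, as well as $\operatorname{tr}\psi(R_{\hat\eta})$ and $\sum_i\Delta_i(\hat\eta)$, ranges over an interval of length at most $\kappa^2(n+\|z\|^2)$. Identity (B.3) below, with $t=0$ and $N=I$, gives $\mathbb E\|z\|^2-n\le\frac12(\mathbb E\|z\|^2+\mathcal I)$. So $\mathbb E\|z\|^2\le2n+\mathcal I$. With $\delta=1/(3n\kappa^2)$, each expected loss changes by at most $1+\mathcal I$.

## B Proof of Statements in Section 4

### B.1 Proof of Theorem 4.2

The lemmas below are proved in Section B.3. The first says that a sample satisfies the first-order optimality condition on average, up to $p$ times the temperature.

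**Lemma B.1 (Approximate Optimality).** *Let $G$ be continuously differentiable near $\mathcal C$, let $\beta>0$, and let $\eta$ have density proportional to $e^{-\beta G}$ on $\mathcal C$. Then $\mathbb E\langle\nabla G(\eta),\eta-\bar\eta\rangle\le p/\beta$.*

If $z$ were standard Gaussian and independent of a matrix $N$, then $z^\top Nz-\operatorname{tr}N$ would have mean zero. The second lemma bounds the bias when $N$ depends on the iterate.

**Lemma B.2 (Cost of Reusing the Data).** *Let $N=N(\eta_t)$ be a bounded measurable function with values in the symmetric matrices. Then*
$$\big|\mathbb E[z^\top Nz-\operatorname{tr}N]\big|\le\tfrac12\mathbb E\|Nz\|^2+\tfrac12J .$$

These two lemmas yield a descent inequality and a bound on its potential.

**Lemma B.3 (Progress in One Round).** *For $1\le t\le T$,*
$$\tfrac12e_t\le\Phi_{t-1}-\Phi_t+p/\beta_t+\tfrac12J .$$

**Lemma B.4 (Prediction Error Controls the Potential).** *For $1\le t\le T$, we have $\Psi_t\le\frac32e_t+\frac12J$ and $\Phi_t\le h\Psi_t$.*

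The last lemma is used for part (d) and for Theorem 5.3.

**Lemma B.5 (Volume Bound).** *If $G:\mathcal C\to[0,\Omega]$ is convex, then $e^{-G(\eta)}\le e\,\Omega^p\int e^{-G}dU$ for every $\eta\in\mathcal C$.*

*The schedule.* Put $\lambda=(1+\gamma)^{-1/2}$ and $W=\sum_t\beta_t^2$. Summing geometric series and using $h\ge1$,
$$W\le\frac{\beta_T^2}{1-\lambda^2}=\frac{6h+1}{144h}\le\frac1{20},\qquad\sum_t\frac{w_t}{\beta_t}=\frac{\sum_t\beta_t}{W}=\frac{1+\lambda}{\beta_T(1+\lambda^T)}\le24\sqrt h .$$
Since $\log(1+\gamma)\ge1/(6h+1)\ge1/(7h)$, we also have $w_1\le(1+\gamma)^{-(T-1)}\le1/(n\kappa)$. Hence $w_1\Phi_0\le1$.

*Part (a).* Write $\bar e=\sum_tw_te_t$, and define $\bar\Phi$ and $\bar\Psi$ in the same way. The left side of (a) is $\bar e$. By the definition of $J$,
$$J=\mathcal I+4W\bar e\le\mathcal I+\bar e/5. \tag{B.1}$$
We have $w_{t+1}-w_t=\gamma w_t$ and $\Phi_T\ge0$. Summation by parts, Lemma B.4 and $\gamma h=1/6$ therefore give
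$$\sum_tw_t(\Phi_{t-1}-\Phi_t)\le w_1\Phi_0+\gamma\bar\Phi\le1+\tfrac14\bar e+\tfrac1{12}J .$$
Averaging Lemma B.3 with the weights $w_t$, and then using (B.1),
$$\tfrac14\bar e\le1+24p\sqrt h+\tfrac7{12}J\le25p\sqrt h+\tfrac7{12}\mathcal I+\tfrac7{60}\bar e .$$
Since $\frac14-\frac7{60}=\frac2{15}$, we obtain $\bar e\le187.5\,p\sqrt h+4.375\,\mathcal I\le\epsilon$.

*Part (b).* Part (a), (B.1) and $\mathcal I\le\epsilon/5$ give $J\le\frac25\epsilon$. By Lemma B.4,
$$\bar\Psi\le2\epsilon,\qquad\bar\Phi\le2h\epsilon. \tag{B.2}$$
The expected KL divergence equals $\bar\Phi/2$.

*Part (c).* We have
$$2\big(\ell(\eta_t)-\ell(\bar\eta)\big)=\operatorname{tr}\phi(R_t)+\big(z^\top D_tz-\operatorname{tr}D_t\big).$$
Take expectations, apply Lemma B.2 with $N=D_t$, and average over $t$. The result is at most $\bar\Phi+\frac12(\bar e+J)\le3h\epsilon$, which implies (c).

*Part (d).* Let $\eta^\circ$ minimize $\ell$. By (2) and Lemma B.5 with $G=\frac12F(\cdot\,;\eta^\circ)$,
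$$-\log\int e^{-\ell}dU\le\ell(\eta^\circ)+1+p\log\Omega .$$
As a function of $y$, the integral is a probability density, and $e^{-\ell(\bar\eta)}$ is the true density. So the expectation of the left side is at least $\mathbb E\,\ell(\bar\eta)$. Also $\mathbb E\log\Omega\le\log\mathbb E\,\Omega=\log(2n\kappa)$. Adding part (c), with $\mathcal I=0$, completes the proof. ∎

### B.2 Proof of Proposition 4.3

Let $\eta=(Q,a)$, where $Q$ is a positive semi-definite $2\times2$ matrix with $\operatorname{tr}Q\le n^2$, and $a\in[0,1]$. Take the block-diagonal model
$$\Sigma_\eta=\big(Q+(1+4na)I_2\big)\oplus(1+a)I_{n-2},\qquad\eta^*=(0,1).$$
Split $y=(u,v)$ according to the blocks. With probability tending to one, $1\le\|u\|^2\le n^2$ and $n\le\|v\|^2\le3n$. On this event, set
$$\eta^\circ=\big((1-\|u\|^{-2})uu^\top,\,0\big)\in\mathcal C .$$
Omitting the constant $n\log2\pi$, we have $2\ell(\eta^\circ)=1+\log\|u\|^2+\|v\|^2$.

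For any $\eta=(Q,a)$, the first block has eigenvalues $\lambda_1\ge\lambda_2\ge1+4na$. Therefore
$$2\ell(\eta)\ge\frac{\|u\|^2}{\lambda_1}+\log\lambda_1+\log(1+4na)+(1-a)\|v\|^2\ge2\ell(\eta^\circ)+\log(1+4na)-3na .$$
The right side is at least $2\ell(\eta^\circ)$ when $a\le1/(8n)$, so $\eta^\circ$ is a local minimizer. On the second block, $\mu_{\eta^\circ}$ vanishes while $\mu_{\eta^*}$ equals $v/2$. Their squared distance is at least $n/4$. ∎

### B.3 Proof of Lemmas Used in Section B.1

**Proof of Lemma B.1.** For $s\in(0,1]$, let
$$Z(s)=s^p\int_{\mathcal C}e^{-\beta G(\bar\eta+s(\eta-\bar\eta))}\,d\eta .$$
This is the integral of $e^{-\beta G}$ over $\bar\eta+s(\mathcal C-\bar\eta)$, which is a subset of $\mathcal C$. Thus $Z(s)\le Z(1)$, and the left derivative at $1$ is non-negative:
$$0\le Z'(1)/Z(1)=p-\beta\,\mathbb E\langle\nabla G(\eta),\eta-\bar\eta\rangle.\qquad∎$$

**Proof of Lemma B.2.** Let $\tilde q$ be the density of $z$. Let $\rho_s(\cdot\mid\eta_{s-1},z)$ be the density sampled in round $s$. The joint density of $(z,\eta_1,\dots,\eta_t)$ is
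$$g=\tilde q(z)\prod_{s=1}^t\rho_s(\eta_s\mid\eta_{s-1},z).$$
Put $u_0=\nabla\log\tilde q(z)+z$. A change of variables shows that $\mathbb E\|u_0\|^2=\mathcal I$.

Let $\mathcal F_s$ be generated by $z,\eta_1,\dots,\eta_s$. For fixed values of the iterates, only the first term of (A.1) depends on $z$. Differentiating this term and the normalizing constant gives
$$u_s:=\nabla_z\log\rho_s=-2\beta_s\big(R_sz-\mathbb E[R_sz\mid\mathcal F_{s-1}]\big)=-2\beta_s\big(D_sz-\mathbb E[D_sz\mid\mathcal F_{s-1}]\big).$$
For $s\ge1$, the $u_s$ are martingale differences with $\mathbb E\|u_s\|^2\le4\beta_s^2e_s$. Since $u_0$ is $\mathcal F_0$-measurable, all cross terms vanish, and
$$\mathbb E\Big\|\sum_{s=0}^tu_s\Big\|^2=\sum_{s=0}^t\mathbb E\|u_s\|^2\le J .$$

Now fix the iterates and consider the continuously differentiable vector field $z\mapsto g\,Nz$. Its divergence is
$$g\cdot\Big(\operatorname{tr}N-z^\top Nz+\Big\langle Nz,\sum_{s=0}^tu_s\Big\rangle\Big).$$
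Both the field and its divergence are integrable in $(z,\eta_1,\dots,\eta_t)$, because $N$ is bounded and $z$ and the $u_s$ are square integrable. So for almost all values of the iterates, the divergence integrates to zero in $z$. Integrating also over the iterates yields
$$\mathbb E[z^\top Nz-\operatorname{tr}N]=\mathbb E\Big\langle Nz,\sum_{s=0}^tu_s\Big\rangle. \tag{B.3}$$
The lemma follows from $|\langle a,b\rangle|\le\frac12\|a\|^2+\frac12\|b\|^2$. ∎

**Proof of Lemma B.3.** At $\eta_t$, the derivative of $R_\eta^{-1}$ in the direction $\eta_t-\bar\eta$ is $R_t^{-1}-I$. The derivative of $R_\eta$ is therefore $-R_t(R_t^{-1}-I)R_t=D_t^2+D_t$. By (A.1),
$$\langle\nabla F(\eta_t;\eta_{t-1}),\eta_t-\bar\eta\rangle=\|D_tz\|^2+z^\top D_tz+\operatorname{tr}(R_{t-1}R_t^{-1})-\operatorname{tr}R_{t-1}.$$
The eigenvalues of $R_{t-1}R_t^{-1}$ are positive, and $r\ge1+\log r$ for $r>0$. Hence
$$\operatorname{tr}(R_{t-1}R_t^{-1})\ge n+\log\det R_{t-1}-\log\det R_t .$$
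Since $\operatorname{tr}\phi(R)=\operatorname{tr}R-n-\log\det R$, we obtain
$$\langle\nabla F(\eta_t;\eta_{t-1}),\eta_t-\bar\eta\rangle\ge\|D_tz\|^2+\big(z^\top D_tz-\operatorname{tr}D_t\big)+\operatorname{tr}\phi(R_t)-\operatorname{tr}\phi(R_{t-1}).$$
By Lemma B.1, applied conditionally on $\mathcal F_{t-1}$, the left side has expectation at most $p/\beta_t$. By Lemma B.2, the term in parentheses has expectation at least $-\frac12(e_t+J)$. Rearranging proves the claim. ∎

**Proof of Lemma B.4.** Take $N=\psi(R_t)$. From $\psi(r)\le(r-1)^2$ we get $z^\top Nz\le\|D_tz\|^2$. From $0\le\psi(r)\le|r-1|$ we get $\|Nz\|^2\le\|D_tz\|^2$. Lemma B.2 now gives $\Psi_t\le e_t+\frac12e_t+\frac12J$.

It remains to show that $\phi\le h\psi$ on $[1/\kappa,\kappa]$. For $r\ge1$,
$$\phi(r)\le\phi(r)+\phi(1/r)=(r-1)^2/r\le\psi(r).$$
For $r=1-x$ with $0<x\le1-1/\kappa$,
$$\phi(r)=x^2\sum_{l\ge0}\frac{x^l}{l+2}\le x^2\Big(\frac12+\log\frac1r\Big)\le h\,\psi(r).\qquad∎$$

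**Proof of Lemma B.5.** As $\Omega\ge1$, the set $(1-1/\Omega)\eta+\mathcal C/\Omega$ lies in $\mathcal C$ and has $U$-measure $\Omega^{-p}$. On this set, convexity gives $G\le G(\eta)+1$. ∎

## C Proof of Statements in Section 5

**Proof of Theorem 5.1.** Take $\bar\eta=\eta^*$, so that $\epsilon=200p\sqrt h$. Write $M=\Sigma_{\hat\eta}^{-1}-S^{-1}=S^{-1/2}D_{\hat\eta}S^{-1/2}$. Since $S\succeq\sigma^2I$,
$$\|\mu_{\hat\eta}-\mu_{\eta^*}\|^2=\sigma^4\|My\|^2\le\sigma^2\|S^{1/2}My\|^2 .$$
Theorem 4.2(a) gives the first claim. Similarly, with $Q=\sigma^2S^{-1}$,
$$\|V_{\hat\eta}-V_{\eta^*}\|_F^2=\sigma^8\operatorname{tr}M^2\le\sigma^6\operatorname{tr}(MSM)=\sigma^4\operatorname{tr}(D_{\hat\eta}^2Q).$$
We have $Q\preceq I$. We also have $Q\preceq R_{\hat\eta}^{-1}$, because $\Sigma_{\hat\eta}\succeq\sigma^2I$. Evaluating the trace in an eigenbasis of $R_{\hat\eta}$, with eigenvalues $r_i$, gives
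$$\operatorname{tr}(D_{\hat\eta}^2Q)\le\sum_i(r_i-1)^2\min\{1,1/r_i\}\le\operatorname{tr}\psi(R_{\hat\eta}).$$
The second claim follows from (B.2). ∎

**Proof of Proposition 5.2.** By rescaling, take $\sigma=1$. Let $K_j$ be the projection onto the $j$-th coordinate, and let $\mathcal C=[0,\kappa-1]^p$. The first $p$ observations are independent, with unknown variances $s_j\in[1,\kappa]$.

Give the $s_j$ independent uniform two-point priors. Both losses decompose over coordinates, so the total Bayes risk is at least $p$ times that of one coordinate. We use that the $N(0,s)$ density is at least $1/(5\sqrt s)$ on $[-1,1]$ when $s\ge1$.

For the excess risk, let $s_j\in\{1,2\}$. Given $y_j=v$, the oracle predicts $0$ or $v/2$, and $a^2+(a-v/2)^2\ge v^2/8$ for every $a$. The Bayes risk of one coordinate is at least
$$\frac12\int_{-1}^1\frac1{5\sqrt2}\cdot\frac{v^2}8\,dv>0 .$$

For the KL divergence, let $s_j\in\{1,\kappa\}$. Estimating $s_j$ by $a$ costs $\frac12\phi(s_j/a)$. Splitting at $a=\kappa^{1/4}$, the Bayes risk of one coordinate is at least
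$$\frac1{10}\min_{1\le a\le\kappa}\Big[\phi(1/a)+\kappa^{-1/2}\phi(\kappa/a)\Big]\ge\frac1{10}\min\big\{\phi(\kappa^{-1/4}),\ \kappa^{-1/2}\phi(\kappa^{3/4})\big\}.$$
The ratio of the right side to $\log\kappa$ is positive and continuous on $[2,\infty)$, and it tends to $1/40$. It is therefore bounded below by a positive constant.

Finally, the minimizer of $\ell$ estimates $s_j$ by $1$ whenever $|y_j|\le1$. If every $s_j$ equals $\kappa$, its expected divergence is at least $p\,\phi(\kappa)/(5\sqrt\kappa)\ge cp\sqrt\kappa$. ∎

**Proof of Theorem 5.3.** For fixed $\eta$, define
$$Z(\eta)=\prod_{i=1}^n\frac1{1-\Delta_i(\eta)}\sqrt{\frac{P_\eta(y_i\mid x_i,H_{i-1})}{P_{\eta^*}(y_i\mid x_i,H_{i-1})}} .$$
The $i$-th factor has conditional mean one given $H_{i-1}$, so $\mathbb EZ(\eta)=1$. The predictive densities multiply to $e^{-\ell(\eta)}$, and $\Delta\le-\log(1-\Delta)$. Thus
$$\sum_i\Delta_i(\eta)\le\log Z(\eta)+\tfrac12\big(\ell(\eta)-\ell(\eta^*)\big). \tag{C.1}$$

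Take $\bar\eta=\eta^*$. By (A.1), Lemma B.5 and $\beta_t\le1$, every distribution sampled by ARK has density at most $e\,\Omega^p$ with respect to $U$. Given the data, the law of $\hat\eta$ is a mixture of such distributions. Hence
$$\mathbb E\big[Z(\hat\eta)/(e\,\Omega^p)\big]\le\mathbb E\int Z\,dU=1 .$$
Jensen's inequality gives $\mathbb E\log Z(\hat\eta)\le1+p\log(2n\kappa)$. Evaluate (C.1) at $\hat\eta$, and apply Theorem 4.2(c) conditionally on the inputs. ∎

### C.1 Proof of Corollary 5.4

Rescale so that $\sigma=1$. Let $K^*$ be the Gram matrix of $k^*$, and put $\Sigma^*=I+K^*$ and $L=\lceil\log_2(2nB)\rceil$. For $j\le d$, $1\le b\le m$ and $0\le l<L$, form the symmetric matrix whose $(i,i')$ entry is
$$e^{-u}u^l/l!,\qquad u=2^b\theta_0\|A_j(x_i-x_{i'})\|^2 .$$
Let $\mathcal V$ be the span of these matrices. Its dimension is $p\le dmL$.

Each $\theta_j$ equals $(1-\zeta)2^b\theta_0$ for some $1\le b\le m$ and $\zeta\in[0,\frac12]$. In the expansion
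$$e^{-(1-\zeta)u}=\sum_{l\ge0}\zeta^l\,e^{-u}u^l/l!,$$
the terms with $l\ge L$ sum to at most $2^{-L}$. So some $\bar K\in\mathcal V$ satisfies $\|\bar K-K^*\|_F\le nB2^{-L}\le\frac12$.

Identify $\mathcal V$ with $\mathbb R^p$ through a Frobenius-orthonormal basis. Run ARK with $\Sigma_K=I+K$ on
$$\mathcal C=\big\{K\in\mathcal V:-\tfrac12I\preceq K\preceq(nB+\tfrac12)I\big\}.$$
This set contains $\bar K$, and Assumption 3.1 holds with $\kappa=2nB+3$. It lies between the centered balls of radii $\frac12$ and $\sqrt n(nB+1)$, so Proposition 4.1 gives polynomial running time.

Take $S=I+\bar K\succeq\frac12I$ as the reference. Since $y\sim N(0,\Sigma^*)$,
$$\mathcal I=\mathbb E\big\|S^{1/2}\big(S^{-1}-(\Sigma^*)^{-1}\big)y\big\|^2=\big\|S^{-1/2}(\Sigma^*-S)(\Sigma^*)^{-1/2}\big\|_F^2\le\tfrac12 .$$
Let $\hat\Sigma$ be the covariance returned by ARK, and output $\hat{\mathbf f}=y-\hat\Sigma^{-1}y$. The oracle predicts $y-(\Sigma^*)^{-1}y$. By the triangle inequality and Theorem 4.2(a),
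$$n\,\mathcal E(\hat{\mathbf f})\le2\,\mathbb E\big\|S^{1/2}\big(\hat\Sigma^{-1}-(\Sigma^*)^{-1}\big)y\big\|^2\le4(\epsilon+\mathcal I)=O\big(dm\log^{3/2}(2nB)\big).\qquad∎$$
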